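# The Exact Cost of Gaussian Gradient Noise in High-Dimensional Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy gradients are needed to compute the leading eigenvector of a symmetric $d\times d$ matrix $A$. A query at a unit vector $w$ returns $Aw$ plus fresh $\mathcal N(0,\sigma^2I)$ noise, and $d\to\infty$ with $\sigma^2d\to\infty$. The top eigenvalue $\lambda_1$ is known, simple and separated from the others. Their distribution converges, without outliers, to a known law $\nu$ made of finitely many atoms and positive densities on intervals. In this setting
$$(1+o(1))\,\sigma^2d\,\big(\kappa\log d+F/\mathrm{tol}\big)$$
queries are necessary and sufficient to reach squared error $\mathrm{tol}\in[e^{-d},1/2]$ with probability tending to one. Here $F=\int(\lambda_1-\lambda)^{-2}d\nu$, and $\kappa$ is the value of an explicit linear program over nonnegative subharmonic functions on the complex plane. The lower bound holds for all adaptive algorithms, with no limit on memory or computation. The upper bound is attained by a linear recurrence followed by iterative refinement. Below the threshold $\kappa\sigma^2d\log d$, we also find the exact exponent of the best achievable overlap.

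**Keywords:** Query complexity, principal component analysis, stochastic optimization, potential theory

## 1. Introduction

The leading eigenvector of a symmetric matrix is the basic object of principal component analysis (PCA), and it often has to be computed from inexact matrix-vector products. Let $A\in\mathbb R^{d\times d}$ have eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $u_1,\dots,u_d$. We seek a unit vector $w$ with $1-\langle w,u_1\rangle^2\le\mathrm{tol}$, that is, an approximate solution of
$$\min_{\|w\|=1}\ -w^\top Aw .$$
The matrix is available only through a stochastic gradient oracle. At step $t$ the algorithm chooses a unit vector $w_t$ and receives
$$y_t=Aw_t+\sigma g_t,\qquad g_t\sim\mathcal N(0,I_d)\ \text{ independent}.\tag{1}$$
This is the simplest model of unbiased gradient noise. Noise of this form is also injected on purpose in private spectral analysis (Hardt and Price, 2014).

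There are many ways to counter the noise. The noisy power method averages large batches, and it can be combined with momentum (Xu and Li, 2022). Chen, Xu and Li (2022) studied noisy Riemannian gradient descent and argued that a step size is a better tool than batching alone. They combined it with recursive gradients to approach the rate $1/(\Delta^2\mathrm{tol})$, where $\Delta$ is the eigengap. Each of these analyses concerns one method and describes the spectrum by its gap. This leaves the underlying question open:

*For a given spectrum, how many noisy gradients does the best possible algorithm need?*

We answer this question for the oracle (1) in high dimension, including the leading constants. If the eigenvalues below $\lambda_1$ have limiting distribution $\nu$, the answer is governed by
$$\kappa=\inf\left\{\frac1\pi\int\!\!\int_{\mathbb C}\frac{U(z)}{|z-\lambda|^4}\,d^2z\,d\nu(\lambda)\ :\ U\ge0\text{ subharmonic on }\mathbb C,\ U(\lambda_1)=1\right\},\tag{2}$$
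where $d^2z$ is area measure. One may read $U(z)$ as the rate at which an algorithm would amplify a fictitious eigenvalue placed at $z$. Subharmonicity says that $\lambda_1$ cannot be amplified alone. The integral says that amplification at every complex point has a price, which is charged by the true eigenvalues.

Under the assumptions of Section 3.1, our **contributions** are the following.

1. We prove a sharp threshold at $\kappa\sigma^2d\log d$ queries. Below it, every adaptive algorithm has vanishing overlap with $u_1$, and we determine the best exponent of that overlap.
2. We show that accuracy $\mathrm{tol}$ costs an additional $(1+o(1))\sigma^2dF/\mathrm{tol}$ queries, and that the two costs add.
3. We give a matching algorithm that stores $O(\log d)$ vectors. Constant-step stochastic gradient iteration is the degree-one case of its main recurrence.

**Organization.** Section 2 reviews earlier work. Section 3 states the main theorems and estimates $\kappa$ in terms of eigengaps. Section 4 presents the algorithm, and Section 5 concludes. All proofs are in the appendix.

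## 2. Related Works

Robust analyses of the power method and its accelerated versions give sufficient conditions on the noise (Hardt and Price, 2014; Xu and Li, 2022; Aguié et al., 2026). For streaming PCA, Oja's rule is nearly optimal in the worst case over instances with a given gap and variance (Jain et al., 2016; Allen-Zhu and Li, 2017; Gu et al., 2026). Li et al. (2018) give a finer bound involving all eigenvalues. Momentum is studied by De Sa et al. (2018), and iterate averaging by Tripuraneni et al. (2018) and Pham et al. (2026). Our constant $F$ is the usual local asymptotic variance. The new quantity is the global constant $\kappa$.

The scale $d\log d$ is known for particular methods. Ben Arous et al. (2021) identify it for online stochastic gradient descent, and Dey (2026) locates a sharp transition for Oja's rule. Lower bounds against all adaptive algorithms are known for exact products (Simchowitz et al., 2018; Chewi et al., 2023; Bakshi and Narayanan, 2023). Those arguments rely on a large subspace that has never been queried. In our problem the queries may span $\mathbb R^d$ many times over.

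Potential theory is the classical language for noiseless Krylov methods (Driscoll et al., 1998). The closest precursor of (2) is due to Yarotsky (2025). He represents stationary stochastic gradient methods for least squares by contours, and measures their noise by an integral of $|z-\lambda|^{-2}$ along the contour. A quantity of the same kind appears in our upper bound. We show that its optimum also limits every nonlinear and adaptive method.

We borrow several tools. Recurrences based on complex orthogonal polynomials appear in Saad (1987), and divided differences describe perturbed Krylov methods in Zemke (2007). Lemma 7 is an integrated relative of the resolvent inequality of Carleman (1921). Lemma 9 follows the approximation method of Demailly (1992). Our integrations by parts are in the spirit of the van Trees inequality (Gill and Levit, 1995). Table 1 summarizes the comparison.

**Table 1.** "L" indicates a lower bound for all algorithms in the given model. "C" indicates an exact constant for the global convergence threshold.

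| Reference | Access to $A$ | Result | L | C |
|---|---|---|---|---|
| Hardt and Price (2014); Chen et al. (2022) | noisy products | gap-dependent upper bounds | no | no |
| Allen-Zhu and Li (2017); Gu et al. (2026) | samples | worst-case rates | yes | no |
| Dey (2026) | samples | transition of Oja's rule | no | yes |
| Simchowitz et al. (2018) | exact products | $\Omega(\Delta^{-1/2}\log d)$ | yes | no |
| Theorem 2 | oracle (1) | $\sigma^2d(\kappa\log d+F/\mathrm{tol})$ | yes | yes |

## 3. Query Complexity of Noisy Eigenvector Computation

### 3.1. Notations and notions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ell=\log d$. All limits are as $d\to\infty$. "With high probability" means with probability $1-o(1)$. We assume the following throughout.

**(A1)** The number $\lambda_1$ is fixed. The measures $d^{-1}\sum_{j\ge2}\delta_{\lambda_j}$ converge weakly to a probability measure $\nu$ with compact support $S\subset(-\infty,\lambda_1)$, and $\max_{j\ge2}\operatorname{dist}(\lambda_j,S)\to0$.

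**(A2)** The measure $\nu$ is a finite sum of atoms and of measures with an almost everywhere positive density on a compact interval.

**(A3)** The noise level $\sigma$ may depend on $d$, and $\sigma^2d\to\infty$.

An algorithm chooses each query, and finally a unit vector $\hat u$, as an arbitrary measurable function of earlier answers and a random seed. In lower bounds, $(u_1,\dots,u_d)$ is a Haar-distributed basis and the algorithm may know every eigenvalue. Upper bounds hold for every basis and use only $\lambda_1$, $\nu$ and $\sigma$. We put
$$\Delta=\lambda_1-\max S,\qquad F=\int\frac{d\nu(\lambda)}{(\lambda_1-\lambda)^2},\qquad \mathcal C_U(\lambda)=\frac1\pi\int_{\mathbb C}\frac{U(z)}{|z-\lambda|^4}\,d^2z .$$
Thus $\kappa$ is the infimum of $\int\mathcal C_U\,d\nu$ over the functions in (2).

### 3.2. Main theorems

The first theorem describes the search for the eigenvector from scratch.

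**Theorem 1** *Assume (A1)–(A3). Fix $\alpha,\epsilon>0$ and allow $\alpha\sigma^2d\log d$ queries.*

*1) If $\alpha<\kappa$, every algorithm has $\langle\hat u,u_1\rangle^2\le d^{-1+\alpha/\kappa+\epsilon}$ with high probability.*

*2) If $\alpha\le\kappa$, some algorithm has $\langle\hat u,u_1\rangle^2\ge d^{-1+\alpha/\kappa-\epsilon}$ with high probability.*

*3) If $\alpha>\kappa$, some algorithm has $\langle\hat u,u_1\rangle^2\ge1-\epsilon$ with high probability.*

The second theorem adds the dependence on the tolerance.

**Theorem 2** *Assume (A1)–(A3). Let $\mathrm{tol}\in[e^{-d},1/2]$ depend arbitrarily on $d$, and put*
$$n^\star=\sigma^2d\left(\kappa\log d+\frac F{\mathrm{tol}}\right).$$
*For every fixed $\epsilon>0$, some algorithm with $(1+\epsilon)n^\star$ queries achieves $1-\langle\hat u,u_1\rangle^2\le\mathrm{tol}$ with high probability. No algorithm with $(1-\epsilon)n^\star$ queries does.*

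We make three remarks.

1. The noisy Riemannian gradient $(I-w_tw_t^\top)y_t$ is a function of the answer (1). The lower bounds therefore cover Riemannian gradient descent with any step sizes, batches, momentum or restarts. They also cover block methods and Bayes-optimal querying.
2. The eigenvalues $\lambda_2,\dots,\lambda_d$ may be distinct or repeated. Only their limiting distribution enters the answer.
3. For fixed $\mathrm{tol}$ the term $\kappa\log d$ dominates. A local variance analysis, which sees only $F$, then misses the leading cost.

### 3.3. Refined analysis: dependence on the eigengap

The program (2) is linear in $U$, so test functions and mean value inequalities estimate it.

**Proposition 3** *Let $\Lambda=\lambda_1-\min S$ and $G=\Delta^{-1/2}\int(\lambda_1-\lambda)^{-3/2}d\nu$.*

*1) We have*
$$F\le\kappa\le\inf_{\max S<s<\lambda_1}\ \frac1{4(\lambda_1-s)}\int\frac{d\nu(\lambda)}{s-\lambda}.\tag{3}$$
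*Moreover, $\kappa=F$ if and only if $\nu$ is a point mass, in which case $\kappa=\Delta^{-2}$.*

*2) For absolute constants $c,C>0$, we have $\kappa\le C\log(e\Lambda/\Delta)\,G$. If $S$ is an interval, then $\kappa\ge cG$.*

For example, let $\nu$ have density $3(\lambda_1-\Delta-\lambda)^2$ on $[\lambda_1-\Delta-1,\lambda_1-\Delta]$, with $\Delta$ small. Then $F=O(1)$, the right side of (3) has order $\Delta^{-1}$, and $\kappa$ has order $\Delta^{-1/2}$ up to a logarithm.

## 4. Application to Algorithm Design

We turn a nearly optimal function in (2) into an algorithm. Lemma 9 shows that it may be taken proportional to $\log^+|q|$, where $\log^+=\max\{\log,0\}$ and $q$ is a real polynomial independent of $d$.

For $x\neq0$, average $\lceil\sigma^2\|x\|^2\rceil$ answers at $x/\|x\|$ and multiply by $\|x\|$. After adding independent Gaussian noise if necessary, we obtain
$$\mathcal O(x)=Ax+g,\qquad g\sim\mathcal N(0,I_d).$$

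**Algorithm 1**

**Input:** a unit vector $w_0$, a real polynomial $q$, an integer $k$, and a budget $\mathcal B$.

1. Let $\mathcal Z=\{z:q(z)^k=1\}$ and $m=|\mathcal Z|$. Let $p_0,\dots,p_{m-1}$ be the real orthonormal polynomials for $\langle p,r\rangle_{\mathcal Z}=\sum_{z\in\mathcal Z}p(z)\overline{r(z)}$. Write $zp_t=\sum_{s\le t+1}h_{s,t}p_s$ for $t\le m-2$.
2. Set $t=0$ and $x_0=\sqrt{d/m}\,w_0$.
3. While $t<m-1$ and $\sum_{s\le t}\|x_s\|^2\le\mathcal B$, set
$$x_{t+1}=\frac1{h_{t+1,t}}\Big(\mathcal O(x_t)-\sum_{s\le t}h_{s,t}x_s\Big),\qquad t\leftarrow t+1 .$$

**Result:** the normalization of $\sum_{s\le t}\xi_sx_s$, with $\xi_s$ independent standard Gaussians.

For $q(z)=(1+\eta z)/(1+\eta s)$ we have $p_t=q^t/\sqrt k$, and step 3 becomes
$$x_{t+1}=\frac{x_t+\eta\,\mathcal O(x_t)}{1+\eta s}.$$
This is stochastic gradient iteration with step size $\eta$. Higher degrees let the curve $|q|=1$ follow the shape of the spectrum and split into several components.

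**Proposition 4** *Fix $0<\alpha'<\alpha$. There are $q,k,\mathcal B$ for which Algorithm 1 makes at most $\alpha\sigma^2d\ell$ queries and stores $O(\ell)$ vectors. Uniformly in $w_0$, its output $w$ satisfies with high probability*
$$\langle w,u_1\rangle^2\ge\ell^{-5}\min\{1,\ d^{\alpha'/\kappa}\langle w_0,u_1\rangle^2\}.$$

The final phase alternates one accurate residual with cheap corrections, as in variance reduction with inexact outer loops.

**Proposition 5** *Fix $\epsilon>0$ and let $\mathrm{tol}\in[e^{-d},1/2]$. Start from any unit vector with $\langle w,u_1\rangle^2\ge\ell^{-5}$. Then $(1+\epsilon)\sigma^2dF/\mathrm{tol}+o(\sigma^2d\ell)$ queries suffice to reach squared error $\mathrm{tol}$ with high probability.*

## 5. Conclusion

We found the high-dimensional query complexity of eigenvector computation under isotropic Gaussian gradient noise, with exact leading constants, over all adaptive algorithms.

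The result is asymptotic for a fixed limiting spectrum, and the optimal method must know that spectrum. It does not cover gaps that shrink with $d$, adversarial noise, or data samples that can be reused at several query points. A finite-dimensional version of (2), and a method that attains $\kappa$ without knowing $\nu$, are natural next goals.

## Appendix A. Polynomials, Nilpotent Matrices and Subharmonic Functions

For an entire function $f$, write $\mathcal C[f]$ for $\mathcal C_U$ with $U=\log^+|f|^2$. We use three standard facts.

**(P1)** A sequence of nonnegative subharmonic functions bounded in $L^1_{\rm loc}(\mathbb C)$ has a subsequence $U_d$ converging in $L^1_{\rm loc}$ to a subharmonic $U$, with $\limsup U_d\le U$ pointwise (Hörmander, 1990, Theorem 4.1.9).

**(P2)** If $U\ge0$ is subharmonic and $\int\mathcal C_U\,d\nu<\infty$, then $U=0$ on $S$. Indeed, circle means around $\lambda$ are at least $U(\lambda)$, so $\mathcal C_U(\lambda)<\infty$ forces $U(\lambda)=0$. A subset of full measure in an interval is non-thin at every point of that interval (Ransford, 1995, Section 5.4), and (A2) gives the claim.

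**(P3)** If $\varphi$ is subharmonic on $\mathbb C$ and finite at $\lambda_1$, there is an entire $f$ with $|f(\lambda_1)|^2=e^{\varphi(\lambda_1)}$ and
$$\int|f|^2e^{-\varphi}(1+|z-\lambda_1|^2)^{-2}d^2z\le c_0,$$
where $c_0$ is absolute (Ohsawa, 1988).

**Lemma 6** *If $f$ is a polynomial and $|f(\lambda)|<1$, then, counting roots with multiplicity,*
$$\mathcal C[f](\lambda)=\int_0^1\ \sum_{z:\,f(z)=e^{2\pi is}}|z-\lambda|^{-2}\,ds .$$

**Proof.** Put $\omega=1/(z-\lambda)$, so that $d^2\omega=|z-\lambda|^{-4}d^2z$. For $|\xi|=1$, let $\omega_k$ correspond to the roots of $f-\xi$. Then
$$\frac{f(z)-\xi}{f(\lambda)-\xi}=\prod_k(1-\omega_k/\omega).\tag{4}$$
By Jensen's formula, the logarithm of the squared modulus of the left side has average $\log^+|f(z)|^2$ over $\xi$. Integrate over a disc $|\omega|\le R$ containing the image of $\{|f|\ge1\}$. Each factor contributes
$$\frac1\pi\int_{|\omega|\le R}\log|1-\omega_k/\omega|^2\,d^2\omega=\int_0^{|\omega_k|}4r\log\frac{|\omega_k|}r\,dr=|\omega_k|^2.\qquad\blacksquare$$

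**Lemma 7** *Let $V$ be nilpotent, let $\|x\|\|y\|\le r<1$, and put $f(z)=x^\top(I-(z-\lambda)V)^{-1}y$. Then*
$$\mathcal C[f](\lambda)\le(1-r)^{-2}\|V\|_F^2.$$

**Proof.** The function $f$ is a polynomial, and $f=x^\top y+x^\top V(\omega-V)^{-1}y$. For $|\xi|=1$ put
$$V_\xi=\Big(I+\frac{yx^\top}{\xi-x^\top y}\Big)V .$$
By the matrix determinant lemma, $\det(I-V_\xi/\omega)$ equals the left side of (4). Hence the $\omega_k$ are the nonzero eigenvalues of $V_\xi$. Schur's inequality gives
$$\sum_k|\omega_k|^2\le\|V_\xi\|_F^2\le(1-r)^{-2}\|V\|_F^2.$$
Now apply Lemma 6. $\blacksquare$

The next lemma says that amplification at $\lambda_1$ forces large resolvents at the other eigenvalues.

**Lemma 8** *Fix $\beta>0$. For each $d$, let $Y$ be a real nilpotent matrix, let $\lambda_0=O(1)$ be real, and let $L\subset\{2,\dots,d\}$ have $d-o(d)$ elements. Put $\theta_j=\lambda_j-\lambda_0$ and $\phi_j(Y)=\|Y(I-\theta_jY)^{-1}\|_F^2$. If $\|(I-\theta_1Y)^{-1}\|\ge d^{\beta-o(1)}$, then*
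$$\sum_{j\in L}\min\{\phi_j(Y),\ell^2\}\ge(2\beta\kappa-o(1))\,d\ell .$$

**Proof.** Pass to a subsequence along which the sum divided by $d\ell$ tends to its lower limit, which we may assume finite. Take top singular vectors $x,y$ of $(I-\theta_1Y)^{-1}$, and set
$$f(z)=\ell^{-2}x^\top(I-(z-\lambda_0)Y)^{-1}y,\qquad U_d=\ell^{-1}\log^+|f|^2 .$$
Since $f$ is a polynomial, $U_d$ is subharmonic. Also $U_d(\lambda_1)\ge2\beta-o(1)$.

The matrix $V_j=Y(I-\theta_jY)^{-1}$ is nilpotent, and
$$(I-(z-\lambda_0)Y)^{-1}=(I-(z-\lambda_j)V_j)^{-1}(I+\theta_jV_j).$$
If $\phi_j(Y)\le\ell^2$, Lemma 7 applies with $r=O(1/\ell)$ and gives
$$\mathcal C_{U_d}(\lambda_j)\le(1+o(1))\,\phi_j(Y)/\ell.\tag{5}$$
Some $j$ has $\phi_j(Y)=O(\ell)$, so $U_d$ is bounded in $L^1_{\rm loc}$. By (P1), a subsequence converges to a subharmonic $U\ge0$ with $U(\lambda_1)\ge2\beta$.

Let $\mathcal C^M$ denote $\mathcal C$ with its kernel replaced by $\min\{M,|z-\lambda|^{-4}\}\mathbf 1_{|z|\le M}$. For fixed $M$, the functions $\mathcal C^M_{U_d}$ converge uniformly to the bounded continuous function $\mathcal C_U^M$. This boundedness and (5) give, for every $j$,
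$$\mathcal C^M_{U_d}(\lambda_j)\le(1+o(1))\min\{\phi_j(Y),\ell^2\}/\ell .$$
Sum over $L$, divide by $d$, and let $d\to\infty$ and then $M\to\infty$. The lower limit is at least $\int\mathcal C_U\,d\nu\ge\kappa U(\lambda_1)\ge2\beta\kappa$. $\blacksquare$

**Lemma 9** *For every $\gamma>0$ there is a real polynomial $q$ such that $|q|<1$ on $S$, $|q(\lambda_1)|>1$, $q'\ne0$ on $\{|q|=1\}$, and*
$$\int\mathcal C[q]\,d\nu\le(1+\gamma)\,\kappa\log|q(\lambda_1)|^2 .$$

**Proof.** By (3), $0<\kappa<\infty$. Take $U$ nearly optimal in (2), and a small $a>0$. By (P2) and upper semicontinuity, $U_1=(U-a)_+$ vanishes near $S$.

Apply (P3) with $\varphi=MU_1$. The mean value inequality bounds $|f|$ on a smaller neighborhood of $S$, uniformly in $M$. Divide $f$ by a constant so that $|f|\le1/2$ there. Outside this neighborhood,
$$\int|z-\lambda|^{-4}d\nu(\lambda)\le C(1+|z-\lambda_1|^2)^{-2},\qquad\log^+|f|^2\le MU_1+|f|^2e^{-MU_1}.$$
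Therefore
$$\int\mathcal C[f]\,d\nu\le M\int\mathcal C_U\,d\nu+O(1),\qquad\log|f(\lambda_1)|^2=M(1-a)-O(1).$$
Fix $M$ large.

The Taylor polynomials $f_k$ of $f$ converge locally uniformly. On $|z|=r$, Cauchy's estimate and the mean value inequality give
$$\log^+|f_k(z)|\le\log2+\max_{|\zeta|=2r}\log^+|f(\zeta)|\le\log2+\frac1{\pi r^2}\int_{r\le|\zeta|\le3r}\log^+|f|\,d^2\zeta .$$
The right side is integrable against $r^{-3}dr$ at infinity, because $\int\mathcal C[f]\,d\nu<\infty$. By dominated convergence, we may replace $f$ by some $f_k$.

Finally take $q(z)=f_k(z)\overline{f_k(\bar z)}$. This at most doubles the integral and exactly doubles the logarithm at $\lambda_1$. Multiplying $q$ by a constant slightly below one moves its critical values off the unit circle. $\blacksquare$

## Appendix B. Proofs of the Upper Bounds

**Proof of Proposition 4.** Choose $\gamma>0$ with $(1+3\gamma)\alpha'<\alpha$, and take $q$ from Lemma 9. Put
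$$\rho=|q(\lambda_1)|,\qquad k=1+\Big\lceil\frac{\alpha'\ell}{\kappa\log\rho^2}\Big\rceil,\qquad\mathcal B=(1+3\gamma)\alpha'd\ell .$$
Then $m=k\deg q=O(\ell)$. The algorithm makes at most $\sigma^2\mathcal B+m$ queries, which is at most $\alpha\sigma^2d\ell$ for large $d$ by (A3). For the analysis, continue the recurrence to $t=m-1$, with noise vectors $g_s$.

*An exact formula.* Let $L_\lambda p=(p-p(\lambda))/(z-\lambda)$, and define the linear functional
$$\Phi_j(p)=\sqrt d\,p(\lambda_j)\langle w_0,u_j\rangle+\sum_{s\le m-2}\langle L_{\lambda_j}p,p_s\rangle_{\mathcal Z}\,\langle g_s,u_j\rangle .$$
We have $\Phi_j(p_0)=\langle x_0,u_j\rangle$ and $\Phi_j((z-\lambda_j)p_t)=\langle g_t,u_j\rangle$. By induction, $\langle x_t,u_j\rangle=\Phi_j(p_t)$ for all $t$. The random part of $\Phi_j(p_t)$ has variance
$$\sum_{z\in\mathcal Z}\frac{|p_t(z)-p_t(\lambda_j)|^2}{|z-\lambda_j|^2}.$$

*The coordinates $j\ge2$.* Let $\mathcal K(\lambda)=\sum_t|p_t(\lambda)|^2$. It equals $1$ on $\mathcal Z$. The Lagrange polynomials of $\mathcal Z$ form another orthonormal basis, so uniformly for $\lambda$ near $S$,
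$$\mathcal K(\lambda)=\sum_{z\in\mathcal Z}\left|\frac{q(\lambda)^k-1}{(\lambda-z)\,k\,q'(z)}\right|^2=O(1/k).$$
The squared means of the coordinates $\langle x_t,u_j\rangle$, $j\ge2$, therefore sum to $O(d/k)$. Their variances sum to at most
$$\sum_{j\ge2}\Big(1+\sqrt{\mathcal K(\lambda_j)}\Big)^2\sum_{z\in\mathcal Z}|z-\lambda_j|^{-2}=(1+o(1))\,dk\int\mathcal C[q]\,d\nu .$$
Here we used (A1), and the fact that $k^{-1}$ times the sum over $\mathcal Z$ is a Riemann sum for the integral in Lemma 6.

The random parts are independent across $j$, and the squared norm of each has variance $O(k^2)$. By Chebyshev's inequality, with high probability
$$\sum_{j\ge2}\sum_t\langle x_t,u_j\rangle^2\le(1+2\gamma)\alpha'd\ell.\tag{6}$$

*The first coordinate.* Consider the share $\sum_s\langle x_s,u_1\rangle^2/\sum_s\|x_s\|^2$ at termination. If the budget was exceeded, (6) shows that it is at least $\gamma/(1+3\gamma)$.

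Otherwise $t=m-1$. Since $\|q^{k-1}\|_{\mathcal Z}^2=m$, the numerator is at least $\Phi_1(q^{k-1})^2/m$. A Gaussian variable with mean $\mu\neq0$ lies in $[-r|\mu|,r|\mu|]$ with probability $O(r)$, whatever its variance. So with high probability
$$\Phi_1(q^{k-1})^2\ge d\rho^{2k-2}\langle w_0,u_1\rangle^2/\ell .$$
The share is then at least $c\,d^{\alpha'/\kappa}\langle w_0,u_1\rangle^2/\ell^3$.

By the same small-ball bound for centered Gaussians and Markov's inequality, the final random combination loses at most a factor $\ell$ with high probability. $\blacksquare$

**Proof of Proposition 5.** Fix a polynomial $h$ and a number $a>0$. Horner's rule with batches of size $O(\sigma^2d)$ computes $h(A)x$ with error at most $a\|x\|$, and with error at most $d^{-1/4}\|x\|$ along $u_1$. This fails with probability $e^{-\Omega(\sqrt d)}$. Let $\vartheta$ be the angle between $w$ and the line through $u_1$, and fix a small $\gamma>0$.

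First apply $q(A)$ repeatedly in this way, normalizing each time. With $\rho'=(1+\rho)/2>1$, and as long as $\cos\vartheta\ge\ell^{-3}$,
$$\tan\vartheta_{\rm new}\le\frac{\sin\vartheta+a}{\rho\cos\vartheta-d^{-1/4}}\le\frac{(1+a)\tan\vartheta+a}{\rho'}.$$
For small $a$, we reach $\tan^2\vartheta\le\gamma^3$ in $O(\log\ell)$ rounds. If $\mathrm{tol}\ge\gamma^3$, we are done.

Otherwise let $e_i=\gamma^ie_0$, where $e_0\in(\gamma^3,\gamma^2]$ is chosen so that some $e_i$ equals $\mathrm{tol}$. By Weierstrass' theorem, choose a polynomial $h$ with $h(\lambda_1)=0$ and $|1-(\lambda_1-\lambda)h(\lambda)|\le\gamma^2$ for real $\lambda$ near $S$.

Suppose $\tan^2\vartheta\le e_i$, and put $n_i=(1+\gamma)dF/e_{i+1}$. Using $\lceil\sigma^2n_i\rceil$ queries, form
$$r=(A-\lambda_1)w+g/\sqrt{n_i}.$$
Replace $w$ by the normalization of $w+h(A)r$, where $h(A)r$ is computed with $a=\gamma^2$.

Except with probability $e^{-\Omega(d)}$, we have $\|r\|=O(\sqrt{e_i})$ and $\|h(A)g\|^2\le(1+3\gamma^2)dF$. Before normalization, the component along $u_1$ has modulus $1-O(\gamma^2)$. The orthogonal component has norm at most
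$$\big((1+\gamma)^{-1/2}+O(\gamma^{3/2})\big)\sqrt{e_{i+1}} .$$
The constants in these estimates depend only on $\nu$ and $\lambda_1$. For small $\gamma$, it follows that $\tan^2\vartheta_{\rm new}\le e_{i+1}$.

There are $O(\log(1/\mathrm{tol}))=O(d)$ rounds, so all succeed with high probability. The total number of queries is at most
$$\frac{1+\gamma}{1-\gamma}\,\frac{\sigma^2dF}{\mathrm{tol}}+O_\gamma\big(\sigma^2d\log(\ell/\mathrm{tol})\big),$$
which gives the claim. $\blacksquare$

A uniformly random $w_0$ has $\langle w_0,u_1\rangle^2\ge1/(d\ell)$ with high probability. Propositions 4 and 5 now give parts 2 and 3 of Theorem 1 and the upper bound in Theorem 2.

## Appendix C. Proof of the Threshold Lower Bound

We first normalize the noise. With $r=\lceil\sigma^{-2}\rceil$, one query to (1) can be simulated by $r$ unit-noise queries at $w/(\sigma\sqrt r)$. We may thus assume that
$$y_t=Aw_t+g_t,$$
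where all $w_t$ have the same norm, at most one. The *energy* $n=\sum_t\|w_t\|^2$ is the original number of queries divided by $\sigma^2$. By padding, we take it to be deterministic. The transcript consists of the seed and the answers. Put
$$N_{s,t}=\sum_{s<r\le t}g_rw_r^\top,\qquad C_{s,t}=\sum_{s<r\le t}w_rw_r^\top,\qquad\mathcal I_j(t)=u_j^\top C_{0,t}u_j .$$
We omit time indices for the whole run. In particular, $\sum_j\mathcal I_j=n$.

**Proposition 10** *Suppose $n=O(d\ell)$. Let $\mathcal E$ be an event determined by the transcript such that $\liminf\mathbb P(\mathcal E)>0$ and $\mathbb P(\mathcal E\cap\{\mathcal I_1<d/3\})\to0$. Then $n\ge(\kappa-o(1))d\ell$.*

The proof extracts a nilpotent matrix from the run of an arbitrary algorithm. Its resolvent at $\lambda_j$ bounds the energy spent on $u_j$ from below. The resolvents of its diagonal blocks at $\lambda_1$ bound the progress on $u_1$ from above. Lemma 8 connects the two.

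Fix $0<\epsilon<1/30$. We write $a\lesssim b$ for $a\le\ell^{O(1)}b$. Martingale statements are conditional on the eigenbasis and the seed.

### C.1. A reference subspace

Let $D=\lfloor d^{1-\epsilon}\rfloor$. Split $\lambda_2,\dots,\lambda_d$ into consecutive groups of $D$, ignoring any remainder. The widths of the groups sum to $O(1)$, and their expected energies sum to at most $n$. By Markov's inequality, some group, with index set $J$, has width $\eta=O(d^{-\epsilon})$ and satisfies
$$\mathbb ET=O(\ell),\qquad\text{where}\quad T=\operatorname{tr}(P_0C)/D,\quad P_0=\sum_{i\in J}u_iu_i^\top .$$
Let $\lambda_0$ be an eigenvalue in this group, and put $\theta_j=\lambda_j-\lambda_0$. For $j\notin J$, define
$$P_j=P_0+u_ju_j^\top,\qquad X_{s,t}=\frac{P_0N_{s,t}P_0}D,\qquad X^j_{s,t}=\frac1D\sum_{s<r\le t}P_j(y_r-\lambda_0w_r)w_r^\top P_j .$$
Let $\mathcal G_{j,t}$ be generated by the transcript up to time $t$ and the vectors $u_i$ with $i\notin J\cup\{j\}$. Both $P_j$ and $X^j_{s,t}$ are $\mathcal G_{j,t}$-measurable.

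We collect error terms in
$$\varrho_j=\eta(\|X\|+T)+\frac{\mathcal I_j+\|P_jNu_j\|+\|P_jN^\top u_j\|+\sqrt{DT\mathcal I_j}}D .$$
We have $DX^j=P_jNP_j+(A-\lambda_0)P_jCP_j$, and $(A-\lambda_0)P_j$ is within $\eta$ of $\theta_ju_ju_j^\top$. Also $\|P_jCu_j\|^2\le\mathcal I_j(DT+\mathcal I_j)$. Hence
$$\|X^j-X\|+\|P_jCP_j-P_0CP_0\|/D=O(\varrho_j).\tag{7}$$
The same holds on any time interval, with all quantities restricted to it.

### C.2. Integration by parts

Fix $j\notin J$ and a deterministic time $t$, and condition on $\mathcal G=\mathcal G_{j,t}$. We work on the range of $P_j$, which has dimension $D+1$. Write
$$u=u_j,\qquad B=\lambda_j-A,\qquad\bar N=P_j(N_{0,t}+N_{0,t}^\top)P_j,\qquad\bar C=P_jC_{0,t}P_j .$$
Then $Bu=0$ and $\|B-\theta_jP_0\|\le\eta$.

The conditional law of the frame $(u_i)_{i\in J\cup\{j\}}$ has Haar density proportional to $e^{-\mathcal H}$, where $\mathcal H=\frac12\sum_{r\le t}\|y_r-Aw_r\|^2$. Adaptivity adds no factor, since each query is a function of the earlier transcript.

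For a $\mathcal G$-measurable vector $h$ in the range of $P_j$, let $\partial$ be the derivative along the rotation with generator $hu^\top-uh^\top$. The transcript is held fixed, so $g_r=y_r-Aw_r$ varies with the frame. We have
$$\partial u=P_0h,\qquad\partial A=Bhu^\top+uh^\top B,\qquad\partial\bar N=-(\partial A)\bar C-\bar C(\partial A),\qquad\partial\mathcal H=-h^\top B\bar Nu .$$
The Haar divergence of this vector field is $-D\langle h,u\rangle$. Indeed, its coefficient on the rotation of the coordinate plane $(k,l)$ is $h_ku_l-u_kh_l$. The derivative of that coefficient along the same rotation is $-h_ku_k-h_lu_l$, and we sum over $k<l$.

Consequently, for every smooth function $f$ of the frame,
$$\mathbb E[\partial f\mid\mathcal G]=\mathbb E[f\,\langle h,\zeta\rangle\mid\mathcal G],\qquad\zeta=Du-B\bar Nu .$$
Taking $f=\langle h',u\rangle$ and then $f=\langle h,\zeta\rangle$ gives
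$$\mathbb E[u\zeta^\top\mid\mathcal G]=I-\mathbb E[uu^\top\mid\mathcal G],\qquad\mathbb E[\zeta\zeta^\top\mid\mathcal G]=\mathbb E[H\mid\mathcal G].\tag{8}$$
Here $H$ is the symmetric matrix with $h^\top Hh=\partial\langle h,\zeta\rangle$, namely
$$\begin{aligned}h^\top Hh={}&D\|P_0h\|^2-h^\top B\bar NP_0h+h^\top B\bar CBh\\&+\|Bh\|^2u^\top\bar Cu+(h^\top Bh)\,u^\top\bar Nu+\langle h,u\rangle\,h^\top B\bar Nu.\end{aligned}\tag{9}$$
Since $\mathbb E\|N_{0,t}\|_F^2\le dn$ and $\|C\|\le n$, we have $\mathbb E\|H\|=O(d\ell)$.

### C.3. A nilpotent approximation

Put $v_t=P_0w_t$ and $\tau=d^{-2\epsilon}$. Starting from $\Pi_0=\Pi_1=0$, define
$$v_t^\perp=(P_0-\Pi_t)v_t,\qquad\Gamma_t=\sum_{r\le t}v_r^\perp v_r^{\perp\top},$$
and let $\Pi_{t+1}$ be the spectral projector of $\Gamma_t$ for eigenvalues at least $\tau D$.

The next update is orthogonal to the range of $\Pi_{t+1}$, so it leaves these eigenpairs unchanged. The projectors are therefore predictable and nested, and
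$$\|\Gamma_t\|\le\tau D+1,\qquad\operatorname{rank}\Pi_t\le T/\tau.\tag{10}$$
Define
$$\hat X_{s,t}=\frac1D\sum_{s<r\le t}(P_0-\Pi_r)g_r\,(\Pi_rv_r)^\top .$$
In an orthonormal basis adapted to the nested projectors, all these matrices are strictly lower triangular.

Fix a deterministic grid of $O(d^{3\epsilon}\ell)$ times, including the first and last, with energy at most $d^{1-3\epsilon}$ between neighbors. A *grid interval* has both endpoints on the grid. With high probability $T\le\ell^2$, so in the next estimate we may stop all martingales just before this bound is exceeded.

Let $\Theta_r\preceq P_0$ be predictable projectors, and let $b_r$ be predictable vectors with $\|b_r\|\le\|v_r\|$. On a fixed interval, the sum $M=\sum_r\Theta_rg_rb_r^\top$ satisfies
$$M^\top M=\sum_r(\operatorname{rank}\Theta_r)\,b_rb_r^\top+\mathcal M,\tag{11}$$
where $\mathcal M$ is a martingale with increments
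$$M_{r-1}^\top\Theta_rg_rb_r^\top+b_rg_r^\top\Theta_rM_{r-1}+(\|\Theta_rg_r\|^2-\operatorname{rank}\Theta_r)\,b_rb_r^\top .$$
The Frobenius norm and the trace of this increment have conditional second moment $O((\|M_{r-1}\|_F^2+D)\|b_r\|^2)$. Doob's inequality gives $\mathbb E\max_r\|M_r\|_F^2\lesssim D^2$. Hence
$$\mathbb E\big[\|\mathcal M\|_F^2+(\operatorname{tr}\mathcal M)^2\big]\lesssim D^3 .$$
By Markov's inequality and a union bound, with high probability
$$\|\mathcal M\|_F+|\operatorname{tr}\mathcal M|\le d^{-1/3}D^2\tag{12}$$
on all grid intervals, for each of the four choices
$$(\Theta_r,b_r)=(P_0,v_r),\quad(P_0,v_r^\perp),\quad(\Pi_r,\Pi_rv_r),\quad(P_0-\Pi_r,\Pi_rv_r).$$
The first choice gives $DX$, the last gives $D\hat X$, and the middle two sum to their difference. By (10)–(12), on all grid intervals,
$$\|X_{s,t}^\top X_{s,t}-P_0C_{s,t}P_0/D\|\le d^{-1/3},\qquad\|X_{s,t}-\hat X_{s,t}\|=O(d^{-\epsilon}),\qquad\|\hat X_{s,t}\|_F\lesssim1.\tag{13}$$
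In particular, $\|\hat X_{s,t}\|=O(d^{-\epsilon})$ when $s,t$ are neighbors on the grid. The pathwise estimates below are made on this event.

### C.4. Energy spent on the other eigenvectors

We apply Section C.2 at the final time. Call $j\notin J\cup\{1\}$ *light* if $\mathbb E\mathcal I_j\le\ell^2$. There are $d-o(d)$ light indices. The martingale identities
$$\mathbb E\|X\|_F^2=\mathbb ET,\qquad\mathbb E\|P_jNu_j\|^2=(D+1)\mathbb E\mathcal I_j,\qquad\mathbb E\|P_jN^\top u_j\|^2=\mathbb E[DT+\mathcal I_j]$$
show that $\mathbb E\varrho_j\lesssim d^{-\epsilon}$ for light $j$.

On the range of $P_j$, put
$$Q_j=I-\theta_j(X+X^\top)+\theta_j^2P_0CP_0/D,\qquad\Sigma_j=D\,\mathbb E[u_ju_j^\top\mid\mathcal G_j].$$
The posterior has full support, so $\Sigma_j$ is invertible. The conditional second moment matrix of $(\sqrt Du_j,\zeta/\sqrt D)$ is positive semidefinite. Taking its Schur complement and using (8), we get
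$$\mathbb E[H/D\mid\mathcal G_j]\succeq(I-\Sigma_j/D)\,\Sigma_j^{-1}(I-\Sigma_j/D)\succeq\Sigma_j^{-1}-(2/D)I .$$
By (9), $H/D\preceq Q_j+O(\varrho_j)I$. By (7), $Q_j$ is within $O(\varrho_j)$ of a $\mathcal G_j$-measurable matrix. Hence
$$\Sigma_j^{-1}\preceq Q_j+O\big(\varrho_j+\mathbb E[\varrho_j\mid\mathcal G_j]+1/D\big)I .$$

Let $R_j=I-\theta_j\hat X$ and $\delta=d^{-\epsilon/2}$. By (13), $\|Q_j-R_j^\top R_j\|\lesssim d^{-\epsilon}$. Markov's inequality now shows that, with high probability, there is a set $L$ of $d-o(d)$ light indices for which
$$\Sigma_j\succeq W_j:=(R_j^\top R_j+\delta I)^{-1}.$$
Since $W_j$ commutes with $P_0$, for $j\in L$ we obtain
$$\mathbb E[\mathcal I_j\mid\mathcal G_j]=\operatorname{tr}(P_jCP_j\Sigma_j)/D\ge\operatorname{tr}(P_0CP_0W_j)/D.\tag{14}$$

We next replace $P_0CP_0/D$ by $\hat X^\top\hat X$. Write $W_j=(1+\delta)^{-1}I+W_j'$, so that
$$\|W_j'\|_F\le\|I-R_j^\top R_j\|_F/\delta\lesssim d^{\epsilon/2}.$$
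Let $\hat C=\sum_r\Pi_rv_rv_r^\top\Pi_r$. The matrix $P_0CP_0-\hat C$ has nonnegative trace, and its Frobenius norm is at most $2\sqrt{\|\Gamma\|DT}\lesssim d^{-\epsilon}D$. Also, (11) gives $\hat X^\top\hat X\preceq\hat C/D+\mathcal M/D^2$. Together with (12), these facts show that the right side of (14) is at least
$$\operatorname{tr}(\hat XW_j\hat X^\top)-o(1).$$

If the least singular value of $R_j$ is at least $\delta^{1/4}$, then $W_j\succeq(1+\sqrt\delta)^{-1}(R_j^\top R_j)^{-1}$. The trace is then at least $(1-o(1))\phi_j(\hat X)$.

Otherwise, the corresponding right singular vector $x$ has $|\theta_j|\|\hat Xx\|\ge1-\delta^{1/4}$. The trace is then at least $c\delta^{-1/2}\ge\ell^3$.

In both cases,
$$\mathbb E[\mathcal I_j\mid\mathcal G_j]\ge(1-o(1))\min\{\phi_j(\hat X),\ell^3\}-o(1)\qquad(j\in L).\tag{15}$$

### C.5. Growth of the leading component

Now take $j=1$, and abbreviate $u=u_1$, $\theta=\theta_1$ and $\mathcal I(t)=\mathcal I_1(t)$. With high probability, for all $t$,
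$$\|P_1N_{0,t}u\|^2\lesssim D(1+\mathcal I(t)),\qquad\|N_{0,t}^\top u\|^2\lesssim d.\tag{16}$$
The second bound is Doob's inequality. For the first, stop the martingale before $1+\mathcal I(t)$ exceeds $2^i$, apply Doob's inequality at squared norm $\ell^2D2^i$, and take a union bound over the $O(\ell)$ values of $i$.

For a grid interval $(s,t]$, let $\zeta_t$ be the vector $\zeta$ at time $t$. Define
$$M_{s,t}=(P_1C_{0,t}P_1)^{1/2}(I-\theta X^1_{s,t})^{-1},$$
or zero if the inverse does not exist. This matrix is $\mathcal G_{1,t}$-measurable. By (8), the bound on $\mathbb E\|H\|$, Markov's inequality and a union bound, with high probability
$$\|M_{s,t}\zeta_t\|\lesssim d^{1/2+3\epsilon}\|M_{s,t}\|_F\tag{17}$$
on all grid intervals.

Suppose that (13), (16) and (17) hold, and that $\mathcal I_1\ge d/3$. Let $t_*$ be the first grid time with $\mathcal I(t_*)\ge d^{1-3\epsilon}$. For $t\le t_*$ we have $\mathcal I(t)\le2d^{1-3\epsilon}=O(\tau D)$. Thus (7), (13) and (16) give
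$$\|X^1_{s,t}-\hat X_{s,t}\|\lesssim d^{-\epsilon}.\tag{18}$$
Directly from the definitions,
$$D(I-\theta X^1_{s,t})u-\zeta_t=BP_1N_{0,s}u+BP_1N_{0,t}^\top u-(A-\lambda_0)P_1(N_{s,t}+\theta C_{s,t})u .$$
The last term has norm
$$O\big(|u^\top N_{s,t}u|+\mathcal I(t)+\eta\|P_1N_{s,t}u\|+\eta\|P_1C_{s,t}u\|\big).$$
Using (16) and $\mathcal I(t)=O(\tau D)$, we obtain
$$\|(I-\theta X^1_{s,t})u-\zeta_t/D\|\lesssim D^{-1/2}\Big(\sqrt{\mathcal I(s)}+d^{\epsilon/2}+d^{-\epsilon}\sqrt{\mathcal I(t)}\Big).\tag{19}$$

Put $\beta=\epsilon/2$, and suppose $\|(I-\theta\hat X_{s,t})^{-1}\|\le2d^\beta$. By (18), $I-\theta X^1_{s,t}$ is invertible and $\|M_{s,t}\|_F\lesssim d^\beta\sqrt D$. Moreover,
$$\sqrt{\mathcal I(t)}=\|M_{s,t}(I-\theta X^1_{s,t})u\|.$$
Apply (17) and (19), and absorb the term $d^{\beta-\epsilon}\sqrt{\mathcal I(t)}$ into the left side. This yields
$$\sqrt{\mathcal I(t)}\lesssim d^\beta\Big(\sqrt{\mathcal I(s)}+d^{4\epsilon}\Big).\tag{20}$$

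Set $t_0=0$. Let $t_b$ be the first grid time after $t_{b-1}$ with
$$\|(I-\theta\hat X_{t_{b-1},t_b})^{-1}\|\ge d^\beta.\tag{21}$$
One grid step changes $\hat X$ by $O(d^{-\epsilon})$, so this norm is at most $2d^\beta$.

Let $K=\lfloor(1/2-6\epsilon)/\beta\rfloor$, a constant. If fewer than $K$ of these intervals were completed by time $t_*$, then at most $K$ applications of (20) would give $\sqrt{\mathcal I(t_*)}\lesssim d^{1/2-2\epsilon}$. This contradicts the definition of $t_*$. Hence $t_1,\dots,t_K$ exist.

### C.6. Completing the proof

Put
$$Z_b=\Pi_{t_b}-\Pi_{t_{b-1}},\qquad\hat X_b=\hat X_{t_{b-1},t_b},\qquad Y_b=Z_b\hat XZ_b .$$
Because the projectors are nested, $Y_b=Z_b\hat X_bZ_b$ and $\hat X_b^2=\hat X_bZ_b\hat X_b$. The finite Neumann series therefore gives
$$(I-\theta\hat X_b)^{-1}=I+\theta\hat X_b+\theta^2\hat X_bZ_b(I-\theta Y_b)^{-1}Z_b\hat X_b .$$
By (13) and (21), $\|(I-\theta_1Y_b)^{-1}\|\ge d^{\beta-o(1)}$ for each $b\le K$.

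The $Y_b$ are disjoint diagonal blocks of the strictly triangular matrix $\hat X$. The corresponding blocks of $\hat X(I-\theta_j\hat X)^{-1}$ are $Y_b(I-\theta_jY_b)^{-1}$, so $\phi_j(\hat X)\ge\sum_b\phi_j(Y_b)$.

Lemma 8 holds for every sequence of instances, so its error term is uniform over the outcomes considered here. Combining it with (15) gives
$$\sum_{j\in L}\mathbb E[\mathcal I_j\mid\mathcal G_j]\ge(2K\beta\kappa-o(1))d\ell\ge\big((1-13\epsilon)\kappa-o(1)\big)d\ell .$$
This holds on $\mathcal E$, outside an event of probability $o(1)$. Since $\mathcal E$ belongs to every $\mathcal G_j$,
$$n\,\mathbb P(\mathcal E)\ge\sum_{j\notin J}\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbb E[\mathcal I_j\mid\mathcal G_j]\big]\ge(\mathbb P(\mathcal E)-o(1))\big((1-13\epsilon)\kappa-o(1)\big)d\ell .$$
Divide by $\mathbb P(\mathcal E)$ and let $\epsilon\downarrow0$. This proves Proposition 10. $\blacksquare$

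**Proof of Theorem 1, part 1.** We may assume $b=1-\alpha/\kappa-\epsilon>0$. Suppose that, along a subsequence, $\langle\hat u,u_1\rangle^2\ge d^{-b}$ with probability bounded away from zero.

Continue from $\hat u$ using Proposition 4, with parameters $\kappa b<\kappa(b+\epsilon/2)$. Then use Proposition 5 with a small fixed tolerance. Finally, query the resulting vector $w$ another $\lceil\sigma^2d\rceil$ times. This estimates $w^\top Aw$ within $o(1)$ with high probability.

Let $\mathcal E$ be the event that the estimate exceeds $\lambda_1-\Delta/2$. Its probability is bounded away from zero. On $\mathcal E$, apart from an event of probability $o(1)$, we have $\langle w,u_1\rangle^2\ge1/3$ and hence $\mathcal I_1\ge d/3$. The total energy is $(\kappa-\kappa\epsilon/2+o(1))d\ell$, which contradicts Proposition 10. $\blacksquare$

## Appendix D. Proof of the Lower Bound in Theorem 2

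We keep the normalization of Appendix C, and suppose that the algorithm succeeds with high probability. Theorem 1 gives $n\ge(\kappa-o(1))d\ell$. This suffices when $\mathrm{tol}$ is bounded away from zero. Passing to subsequences, we may assume $\mathrm{tol}\to0$.

For fixed $\alpha<\kappa$, each query direction chosen before energy $\alpha d\ell$ is itself an estimator covered by Theorem 1. Applying that theorem to the direction with the largest expected squared overlap shows that all these expected overlaps are uniformly $o(1)$. Therefore
$$\mathbb E\mathcal I_1\le n-(\kappa-o(1))d\ell.\tag{22}$$

For $j\ge2$, let $\partial_j$ be the Haar-preserving rotation with $\partial_ju_1=u_j$ and $\partial_ju_j=-u_1$. Put $\Delta_j=\lambda_1-\lambda_j$. The derivative of the log-likelihood is $s_j=\Delta_j\,u_j^\top(N+N^\top)u_1$. Hence
$$\mathbb E[\partial_jf]=-\mathbb E[fs_j],\qquad\mathbb Es_j^2=\Delta_j^2\,\mathbb E[\mathcal I_1+\mathcal I_j].$$

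Fix $\gamma>0$ and a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ beyond $1+\gamma$. Set
$$b_j=\langle\hat u,u_j\rangle,\qquad\chi=\chi_0\big((1-b_1^2)/\mathrm{tol}\big),\qquad f_j=\chi\,b_1b_j/\Delta_j^2 .$$
Then
$$\sum_{j\ge2}\partial_jf_j=\sum_{j\ge2}\frac{\chi\,(b_j^2-b_1^2)-2\chi_0'\,b_1^2b_j^2/\mathrm{tol}}{\Delta_j^2}=-\chi b_1^2\sum_{j\ge2}\Delta_j^{-2}+O_\gamma(1).$$
The success assumption therefore gives $\mathbb E\sum_jf_js_j=(1-o(1))dF$.

Since $\sum_{j\ge2}(\chi b_1b_j)^2\le(1+\gamma)\mathrm{tol}$, the Cauchy–Schwarz inequality gives
$$(1-o(1))d^2F^2\le(1+\gamma)\,\mathrm{tol}\sum_{j\ge2}\frac{\mathbb Es_j^2}{\Delta_j^4}\le(1+\gamma)\,\mathrm{tol}\,\big((1+o(1))dF\,\mathbb E\mathcal I_1+O(n)\big).$$
As $\gamma$ is arbitrary, $\mathbb E\mathcal I_1+O(n/d)\ge(1-o(1))dF/\mathrm{tol}$. Together with (22), this yields $n\ge(1-o(1))\,d(\kappa\ell+F/\mathrm{tol})$. $\blacksquare$

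## Appendix E. Proof of Proposition 3

*Part 1.* The map $\omega=1/(z-\lambda)$ sends the half-plane $\operatorname{Re}z>(\lambda+\lambda_1)/2$ to the disc with center and radius $1/(\lambda_1-\lambda)$. The mean value inequality on this disc gives
$$\mathcal C_U(\lambda)\ge U(\lambda_1)(\lambda_1-\lambda)^{-2}.$$
Hence $\kappa\ge F$.

For $U(z)=(\operatorname{Re}z-s)_+/(\lambda_1-s)$, integrating first in the imaginary direction gives
$$\mathcal C_U(\lambda)=\frac1{2(\lambda_1-s)}\int_s^\infty\frac{x-s}{(x-\lambda)^3}\,dx=\frac1{4(\lambda_1-s)(s-\lambda)}.$$
This proves (3). For a point mass, the choice $s=\lambda_1-\Delta/2$ gives $\kappa=\Delta^{-2}$.

Conversely, a minimizer $U$ exists by (P1) and Fatou's lemma. If $\kappa=F$, the first inequality above is an equality for $\nu$-almost every $\lambda$. For each such $\lambda$, the function $U$ is harmonic on the corresponding half-plane and vanishes almost everywhere outside it. Two different values of $\lambda$ would make $U$ harmonic on a half-plane and zero on an open strip inside it. This contradicts $U(\lambda_1)=1$.

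*Part 2.* For the upper bound we use a corner, as in Yarotsky (2025). Put $\gamma=1/(2\log(e\Lambda/\Delta))$ and $a=1/2+\gamma$. Let $U_0(z)=\operatorname{Re}z^a$ on $|\arg z|<\pi/(2a)$, and $U_0=0$ elsewhere. This function is subharmonic and nonnegative. It vanishes within distance $c\gamma$ of $-1$, and $U_0(z)\le3|z+1|$. Thus $\mathcal C_{U_0}(-1)\le C/\gamma$.

Take $s=\lambda_1-\Delta/2$ and $U(z)=U_0(2(z-s)/\Delta)$. For $\lambda\in S$, the distance $r=s-\lambda$ lies between $(\lambda_1-\lambda)/2$ and $\lambda_1-\lambda$. By scaling,
$$\mathcal C_U(\lambda)=(2r/\Delta)^ar^{-2}\,\mathcal C_{U_0}(-1)\le C'\gamma^{-1}\Delta^{-1/2}(\lambda_1-\lambda)^{-3/2}.$$
Integrating against $\nu$ gives the upper bound.

For the lower bound, let $S$ be an interval and let $U$ be feasible in (2) with finite cost. By (P2), $U=0$ on $S$. Fix $\lambda\in S$ and put $r=\lambda_1-\lambda$. Consider the disc $|z-\lambda_1|<r$ slit along $[\lambda,\lambda_1-\Delta]$. Seen from the center, the circle has harmonic measure $\frac4\pi\arctan\sqrt{\Delta/r}$.

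By the maximum principle, $U\ge\frac\pi4\sqrt{r/\Delta}$ at some point of the circle. The disc of radius $r$ about that point lies within distance $3r$ of $\lambda$. The mean value inequality on it gives
$$\mathcal C_U(\lambda)\ge\frac\pi{324}\,\Delta^{-1/2}r^{-3/2}.$$
Integrating against $\nu$ completes the proof. $\blacksquare$
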